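# Self-reflective control of linear plants with input-dependent sensors: a constant-factor guarantee under fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes dual control of continuous-time linear plants with Gaussian noise and positive definite quadratic average cost. The measurement matrix may be any measurable function of the control input with at most linear growth. A variant of self-reflective model predictive control is proposed, whose prediction of its own cost is a rigorous upper bound. If sampled sufficiently fast, this controller is mean-square stable whenever any controller has finite cost, and its cost is at most 4.485 times the optimal dual control cost. The required sampling rate depends on the plant, but the factor is independent of the dimension, the noise level, the sensor, and the prediction horizon. The proof uses a convex lower bound, which is a semidefinite program if the sensor is affine in the input. The worst-case ratio between the optimal cost and this bound is shown to be exactly $\frac12\big(3+\sqrt{13+16\sqrt2}\big)=4.4844\ldots$. Moreover, the stationary value of the unmodified self-reflective objective lies between one quarter of and twice the optimal cost, and both constants are sharp.

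## 1. Introduction

If the input of a plant influences the quality of its measurements, a controller has to probe and to regulate with the same signal. This is Feldbaum's dual control problem [8], for which certainty equivalence fails in general [3]. Its dynamic programming solution is out of reach beyond a few states. Practical schemes therefore augment model predictive control (MPC) with a penalty on the predicted estimation error [10]. Houska, Telen, Logist, and Van Impe [9] derived the weight of this penalty from the control objective. Their self-reflective MPC couples a forward and a backward Riccati recursion in order to predict its own loss of optimality. The prediction is justified by a small-noise expansion, and closed-loop stability is left as an open problem. It also remains unclear how far such a controller is from the optimal dual controller.

These questions are already difficult for linear plants whose measurement matrix depends on the input. Sattar et al. [16] showed that the separation principle fails for bilinear observations. Maynard-Zhang et al. [14] proved, in the scalar case, that certainty equivalence can lose an amount that grows linearly with the horizon. Cao et al. [6] proposed a belief-space MPC for this class, evaluated it numerically, and list stability guarantees as future work.

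More is known if the sensor has an input of its own. In this case, sensing and regulation separate [2, 15], and the sensor can be designed by convex or combinatorial optimization [12, 19, 20]. The closest result to the present paper is due to Le Ny, Feron, and Dahleh [12]. For a pure estimation problem, they obtain a convex bound by averaging the information matrix, and they attain it by rapid periodic switching. Both ideas are used below. They do not settle the dual control problem, because an input that follows a sensing schedule is not available for feedback. Alternating between observation and stabilization phases is an established way to obtain stability [5, 7, 18], but those works do not compare the resulting cost with the optimum.

### 1.1 Contribution

All results concern the linear-quadratic Gaussian setting of Section 2, without constraints and with a sensor that depends on the input only. Section 3 illustrates why the objective of [9] can be too optimistic. The contributions are as follows.

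- Section 4 shows that replacing one sum in the stationary self-reflective objective by a maximum yields a convex lower bound on the cost of every dual controller (Theorem 4.1).
- Section 5 shows that sharing the time between probing and feedback meets this bound up to a factor $\rho(\varepsilon)<4.485$ (Theorem 5.2). The factor tends to $1$ with the relative loss of optimality $\varepsilon$.
- Section 6 develops a self-reflective MPC scheme that is mean-square stable and, under sufficiently fast sampling, inherits this factor for every prediction horizon (Theorems 6.1 and 6.3).
- Section 7 proves that the whole curve $\rho(\varepsilon)$ is sharp for the convex bound. It also determines the worst-case errors of the unmodified stationary objective (Theorem 7.2).

To the best of the author's knowledge, no earlier work gives a plant-independent approximation factor for dual control in which one input both drives the plant and determines the sensor.

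### 1.2 Notation

The symbols $\succeq$ and $\succ$ refer to the semidefinite order, $|\cdot|$ is the Euclidean norm, and $|u|_R^2=u^\top Ru$. For a stochastic process $\varphi$ we write
$$\langle\varphi\rangle_T=\frac1T\int_0^T\mathbb E\,\varphi(t)\,dt .$$

## 2. Preliminaries

We consider systems of the form
$$dx=(Ax+Bu)\,dt+dw,\qquad d\eta=C(u)\,x\,dt+dv, \tag{2.1}$$
with state $x\in\mathbb R^{n_x}$, input $u\in\mathbb R^{n_u}$, and measurement $\eta$. The Wiener processes $w$ and $v$ have variance rates $W$ and $I$. They are independent of each other and of the Gaussian initial state, whose variance is $\Sigma_0$. An input-dependent measurement variance $V(u)\succ0$ is covered by replacing $C$ with $V^{-1/2}C$. The matrix $M(u)=C(u)^\top C(u)$ is called the information rate.

A controller consists of a sampling period $\delta>0$ and inputs $u(t)=u_k$ on $[k\delta,(k+1)\delta)$. Each $u_k$ may be any measurable function of the measurements up to time $k\delta$ and of an independent random seed. The cost of a controller is
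$$\mathcal J=\limsup_{T\to\infty}\ \big\langle\, |x|_Q^2+|u|_R^2\,\big\rangle_T .$$
The optimal dual control cost $\mathcal J^*$ is the infimum of $\mathcal J$ over all controllers and all sampling periods. The following assumption holds throughout.

**Assumption 1.** The matrices $Q,R,W,\Sigma_0$ are positive definite, and $(A,B)$ is stabilizable. The function $C$ is Borel measurable, and $\|C(u)\|/(1+|u|)$ is bounded.

Let $\mathcal F_t$ be generated by the seed and the measurements up to time $t$. The input is known at the beginning of each interval, so the Kalman–Bucy theorem applies interval by interval [13]. Given $\mathcal F_t$, the state is Gaussian with mean $y$ and variance $\Sigma\succ0$, where
$$dy=(Ay+Bu)\,dt+\Sigma C(u)^\top\big(d\eta-C(u)y\,dt\big),\qquad \dot\Sigma=A\Sigma+\Sigma A^\top+W-\Sigma M(u)\Sigma . \tag{2.2}$$

Next, we recall the classical linear-quadratic Gaussian (LQG) problem with input weight $R'\succ0$ and constant information rate $M$ [11]. If $(A,M)$ is detectable, the equations
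$$A^\top P+PA+Q=PBR'^{-1}B^\top P,\qquad A\Sigma+\Sigma A^\top+W=\Sigma M\Sigma$$
have unique positive definite solutions $P[R']$ and $\Sigma[M]$. Set $K[R']=R'^{-1}B^\top P[R']$ and $\Phi[R']=K[R']^\top R'K[R']$. The matrices $A-BK[R']$ and $A-\Sigma[M]M$ are Hurwitz. The feedback $u=-K[R']y$ with the stationary Kalman filter attains the optimal average cost
$$\Lambda(R',M)=\operatorname{Tr}(P[R']W)+\operatorname{Tr}(\Phi[R']\,\Sigma[M]).$$
The argument of $P$, $K$, and $\Phi$ is omitted if $R'=R$. The number $\mathcal J_{\rm fi}=\operatorname{Tr}(PW)>0$ is the optimal cost under full state information. The remaining term, $\operatorname{Tr}(\Phi\Sigma[M])$, is the stationary form of the expected loss of optimality from [9].

**Lemma 2.1.** *Let $M\succeq0$ and $0<\theta<1$.*

1. *If $\Sigma'\succ0$ satisfies $A\Sigma'+\Sigma'A^\top+W\preceq\Sigma'M\Sigma'$, then $(A,M)$ is detectable and $\Sigma[M]\preceq\Sigma'$.*
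2. *If $(A,M)$ is detectable, then $\Sigma[\theta M]\preceq\Sigma[M]/\theta$ and $\Lambda\big(\frac R{1-\theta},M\big)\le\frac{\Lambda(R,M)}{1-\theta}$.*

*Proof.* With $A'=A-\Sigma'M$, the inequality in the first statement gives $A'\Sigma'+\Sigma'A'^\top\preceq-W$. Thus, $A'$ is Hurwitz and $(A,M)$ is detectable. Subtracting the Riccati equation shows that $D=\Sigma'-\Sigma[M]$ satisfies $A'D+DA'^\top+DMD\preceq0$, which implies $D\succeq0$.

For the second statement, insert $\Sigma[M]/\theta$ into the Riccati equation for $\theta M$. The residual is $W-W/\theta\preceq0$, so the first statement applies. Finally, increasing the input weight to $R/(1-\theta)$ multiplies the cost of any fixed controller by at most $1/(1-\theta)$. ⋄

## 3. Motivating Example

Consider the scalar plant $dx=(\frac12x+u)\,dt+dw$ with $R=1$ and negligibly small $Q$ and $W$. Suppose that the actuator blinds the sensor, so that $C(0)=1$ and $C(u)=0$ for $u\ne0$. For small $\delta$, certainty equivalent feedback never brings a nonzero estimate exactly to zero. The sensor then stays off, and the variance diverges.

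At $y=0$, the self-reflective objective of [9] favors the plan $u\equiv0$. Since $P=\Phi=\Sigma[1]=1$, it predicts the cost $1$. However, this prediction uses every sampling interval twice. The forward recursion assumes that the input is zero, while the backward recursion assumes that the input is free to react to the measurements.

Suppose instead that a fraction $\theta$ of the intervals is used for measuring and the rest for feedback. The variance then rises to $1/\theta$. The feedback has to act with amplitude increased by $1/(1-\theta)$, which raises $\Phi$ to $1/(1-\theta)$. The resulting cost is $1/(\theta(1-\theta))\ge4$. The following sections show that a loss of roughly this size is the worst that can happen in the class (2.1).

**Remark 3.1.** The motivating example of [9] has the form (2.1) in continuous time, provided that its second state is measured exactly. This state is not penalized, and its dynamics give $dx_2+(x_2-u_2)\,dt=u_2x_1\,dt+dw_2$. This is a measurement of $x_1$ whose gain is linear in the input. ⋄

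## 4. A Lower Bound for All Controllers

Let $\mathcal M$ be the closed convex hull of the set $\{(u,uu^\top,M(u)):u\in\mathbb R^{n_u}\}$. A *design* is a tuple $(\bar x,\bar u,U,M)$ such that
$$A\bar x+B\bar u=0,\qquad(\bar u,U,M)\in\mathcal M,\qquad (A,M)\text{ is detectable}.$$
It describes a steady state under a rapidly switching input. Its nominal cost, excitation cost, and loss of optimality are the non-negative numbers
$$\mathcal N=|\bar x|_Q^2+|\bar u|_R^2,\qquad\mathcal E=\operatorname{Tr}\big(R(U-\bar u\bar u^\top)\big),\qquad\mathcal L=\operatorname{Tr}(\Phi\,\Sigma[M]).$$
Taking infima over all designs, with $\inf\emptyset=\infty$, we define
$$\mathcal J_{\rm sr}=\inf\big\{\mathcal N+\mathcal E+\mathcal J_{\rm fi}+\mathcal L\big\},\qquad \mathcal J_{\rm lb}=\inf\big\{\mathcal N+\max(\mathcal E,\ \mathcal J_{\rm fi}+\mathcal L)\big\}. \tag{4.1}$$
The first expression is the stationary version of the self-reflective objective of [9], with unit weight on the loss and with the constant $\mathcal J_{\rm fi}$ added. The maximum in the second expression allows for controllers whose feedback action provides the excitation for free. Clearly, $\mathcal J_{\rm lb}\le\mathcal J_{\rm sr}\le2\mathcal J_{\rm lb}$.

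**Theorem 4.1.** *Let Assumption 1 be satisfied. Then $\mathcal J^*\ge\mathcal J_{\rm lb}$.*

*Proof.* Fix a controller with $\mathcal J<\infty$. The averages $\langle|x|^2+|u|^2\rangle_T$ are bounded for large $T$. Hence, there is a sequence $T_j\to\infty$ along which $\mathbb E|x(T_j)|^2$ is bounded. By the growth condition on $C$, we can pass to a subsequence along which the averages of $x$, $u$, $uu^\top$, and $M(u)$ converge to limits $\bar x$, $\bar u$, $U$, and $M$.

Since $\mathcal M$ is closed and convex, it contains $(\bar u,U,M)$. Averaging (2.1) gives $A\bar x+B\bar u=0$. Moreover, Jensen's inequality yields
$$\mathcal J\ge|\bar x|_Q^2+\operatorname{Tr}(RU)=\mathcal N+\mathcal E . \tag{4.2}$$

Next, we follow [12] and consider $S=\Sigma^{-1}$, which satisfies
$$\dot S=-SA-A^\top S-SWS+M(u).$$
Dropping the term $-SWS$ bounds $S$ by an integrable process. The equation then shows that $SWS$ is integrable on finite intervals, too. We average the equation and use $S(T)\succeq0$ as well as $\langle SWS\rangle_T\succeq\langle S\rangle_TW\langle S\rangle_T$. This gives
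$$\langle S\rangle_TA+A^\top\langle S\rangle_T+\langle S\rangle_TW\langle S\rangle_T\preceq\langle M(u)\rangle_T+\tfrac1T\Sigma_0^{-1}. \tag{4.3}$$
Taking traces and using $W\succ0$ shows that $\langle S\rangle_{T_j}$ is bounded. The matrix inverse is convex, so that
$$\langle S\rangle_T^{-1}\preceq\langle\Sigma\rangle_T\preceq\langle xx^\top\rangle_T .$$
Thus, along a further subsequence, $\langle S\rangle_{T_j}$ converges to a matrix $\bar S\succ0$. Multiply the limit of (4.3) by $\bar S^{-1}$ from both sides. Lemma 2.1 then shows that $(\bar x,\bar u,U,M)$ is a design and that $\Sigma[M]\preceq\bar S^{-1}$.

Finally, set $\xi=x-\bar x$ and $\nu=u-\bar u$. Itô's formula and the Riccati equation for $P$ give
$$\big\langle|\xi|_Q^2+|\nu|_R^2\big\rangle_T+\frac{\mathbb E|\xi(T)|_P^2-\mathbb E|\xi(0)|_P^2}{T}=\mathcal J_{\rm fi}+\big\langle|\nu+K\xi|_R^2\big\rangle_T .$$
Since $\nu(t)$ is $\mathcal F_t$-measurable, the last term is at least $\operatorname{Tr}(\Phi\langle\Sigma\rangle_T)\ge\operatorname{Tr}(\Phi\langle S\rangle_T^{-1})$. Along $T_j$, the boundary term vanishes, and so do $\langle\xi\rangle_T$ and $\langle\nu\rangle_T$. It follows that $\mathcal J\ge\mathcal N+\mathcal J_{\rm fi}+\mathcal L$. Together with (4.2), this proves the theorem. ⋄

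**Remark 4.2.** By Lemma 2.1, $\mathcal J_{\rm lb}$ is the infimum of $t$ subject to $(\bar u,U,M)\in\mathcal M$, $A\bar x+B\bar u=0$, and
$$|\bar x|_Q^2+\operatorname{Tr}(RU)\le t,\qquad|\bar x|_Q^2+|\bar u|_R^2+\mathcal J_{\rm fi}+\operatorname{Tr}(\Phi\Sigma)\le t,$$
$$\begin{pmatrix}\Sigma&I\\I&S\end{pmatrix}\succeq0,\qquad\begin{pmatrix}M-SA-A^\top S&S\\S&W^{-1}\end{pmatrix}\succeq0 .$$
This problem is convex for every sensor, although $\mathcal M$ may be hard to describe. If $C(u)=C_0+\sum_iu_iC_i$ is affine, then $\mathcal M$ is given by
$$U\succeq\bar u\bar u^\top,\qquad M=C_0^\top C_0+\sum_i\bar u_i\big(C_0^\top C_i+C_i^\top C_0\big)+\sum_{i,j}U_{ij}C_i^\top C_j .$$
Indeed, this set is closed and convex, it contains the generators of $\mathcal M$, and each of its points is the average over the $2n_u$ inputs
$$\bar u\pm\sqrt{n_u}\,(U-\bar u\bar u^\top)^{1/2}e_i ,$$
where the $e_i$ are the unit vectors. In this case, the lower bound is a semidefinite program of polynomial size. ⋄

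## 5. Time Sharing

A *time-sharing schedule* is a periodic sequence of $L$ sampling intervals. In $q=\theta L$ of them, fixed probing inputs $p_1,\dots,p_q$ are applied. The remaining intervals are reserved for feedback. For a design and a rational $\theta\in(0,1)$, define
$$\mathcal C_\theta=\mathcal N+\theta\,\mathcal E+\Lambda\Big(\frac R{1-\theta},\,\theta M\Big). \tag{5.1}$$

**Lemma 5.1.** *Fix a design, a rational $\theta\in(0,1)$, and $\kappa>0$. There are a time-sharing schedule and $\delta_0>0$ such that, for all $\delta\le\delta_0$, a periodic affine controller following this schedule is exponentially stabilizing and has cost at most $\mathcal C_\theta+\kappa$. This controller uses only the measurements from the probing intervals.*

*Proof.* By the definition of $\mathcal M$, there are inputs $p_1,\dots,p_q$ for which the averages $\bar u'$, $U'$, $M'$ of $p_i$, $p_ip_i^\top$, $M(p_i)$ are arbitrarily close to $\bar u$, $U$, $M$. By repeating this list, we can arrange that $L=q/\theta$ is an integer. Set
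$$K_\theta=K[R/(1-\theta)],\qquad\Sigma_\theta=\Sigma[\theta M].$$
In the $i$-th probing interval, the controller applies $u=p_i$ and runs the observer
$$d\hat y=(A\hat y+Bu)\,dt+\Sigma_\theta C(p_i)^\top\big(d\eta-C(p_i)\hat y\,dt\big).$$
In a feedback interval, it runs $d\hat y=(A\hat y+Bu)\,dt$ and holds the input
$$u_k=\bar u-\frac{1}{1-\theta}K_\theta\big(\hat y(k\delta)-\bar x\big).$$

Let $z=(x-\bar x,\ x-\hat y)$ and $h=L\delta$. Over one period, the closed loop has the form
$$z^+=\big(I+h\mathbf A+O(h^2)\big)z+h\mathbf b+O(h^2)+\omega .$$
Here, the $O$-terms are deterministic, and $\omega$ is centered Gaussian noise that is independent of $z$ and has variance $h\mathbf W+O(h^2)$. The coefficients are the averages over the $L$ intervals,
$$\mathbf A=\begin{pmatrix}A-BK_\theta&BK_\theta\\0&A-\theta\Sigma_\theta M'\end{pmatrix},\quad\mathbf b=\begin{pmatrix}\theta B(\bar u'-\bar u)\\0\end{pmatrix},\quad\mathbf W=\begin{pmatrix}W&W\\W&W+\theta\Sigma_\theta M'\Sigma_\theta\end{pmatrix}.$$
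The matrix $\mathbf A$ is Hurwitz if $M'$ is close to $M$. Hence, the closed loop is exponentially stable for small $h$.

Divide the equations for the stationary mean and variance of $z$ by $h$ and let $h\to0$. The mean converges to $-\mathbf A^{-1}\mathbf b$, and the variance converges to the solution $\mathbf X$ of $\mathbf A\mathbf X+\mathbf X\mathbf A^\top+\mathbf W=0$. Within a period, both change by $O(h)$ only. Thus, the cost converges to
$$\mathbb E|x|_Q^2+\theta\operatorname{Tr}(RU')+(1-\theta)\,\mathbb E\Big|\bar u-\frac{K_\theta(\hat y-\bar x)}{1-\theta}\Big|_R^2, \tag{5.2}$$
where the expectations refer to these limiting moments.

Expression (5.2) is continuous in $(\bar u',U',M')$. At $(\bar u,U,M)$ we have $\mathbf b=0$, and $(\mathbf A,\mathbf W)$ is the optimal closed loop of the LQG problem with data $R/(1-\theta)$ and $\theta M$. There, (5.2) equals
$$|\bar x|_Q^2+\theta\operatorname{Tr}(RU)+(1-\theta)|\bar u|_R^2+\Lambda\Big(\frac R{1-\theta},\theta M\Big)=\mathcal C_\theta .$$
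It remains to choose first the list $p_1,\dots,p_q$ and then $\delta_0$. ⋄

Let $\mathcal J_{\rm ts}$ be the infimum of $\mathcal C_\theta$ over all designs and all rational $\theta\in(0,1)$. If $\mathcal J_{\rm lb}<\infty$, we define
$$\varepsilon=1-\frac{\mathcal J_{\rm fi}}{\mathcal J_{\rm lb}}\in[0,1),\qquad\rho(\varepsilon)=\inf_{0<\theta<1}\Big\{\theta+\frac1{1-\theta}+\frac\varepsilon\theta\Big\}. \tag{5.3}$$
By Theorem 4.1, $\varepsilon$ does not exceed the true relative loss of optimality $1-\mathcal J_{\rm fi}/\mathcal J^*$. The function $\rho$ is concave and increasing, and $\rho(\varepsilon)=1+2\sqrt{2\varepsilon}+O(\varepsilon)$. For $\varepsilon=1$, the minimizer solves $\theta^2(1-\theta)^2=1-2\theta$. This gives $\theta=\frac12\big(1-\sqrt2+\sqrt{2\sqrt2-1}\big)\approx0.469$ and
$$\rho(1)=\tfrac12\Big(3+\sqrt{13+16\sqrt2}\Big)=4.4844\ldots$$

**Theorem 5.2.** *Let Assumption 1 be satisfied. The cost $\mathcal J^*$ is finite if and only if a design exists. In this case,*
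$$\mathcal J_{\rm lb}\le\mathcal J^*\le\mathcal J_{\rm ts}\le\rho(\varepsilon)\,\mathcal J_{\rm lb}\qquad\text{and}\qquad\tfrac12\mathcal J_{\rm sr}\le\mathcal J^*\le4\,\mathcal J_{\rm sr}.$$
*If $C$ is linear in $u$, then we also have $\mathcal J_{\rm ts}\le2\mathcal J_{\rm lb}$.*

*Proof.* Theorem 4.1 and Lemma 5.1 give the equivalence as well as $\frac12\mathcal J_{\rm sr}\le\mathcal J_{\rm lb}\le\mathcal J^*\le\mathcal J_{\rm ts}$. By Lemma 2.1, every design satisfies
$$\mathcal C_\theta\le\mathcal N+\theta\mathcal E+\frac{\mathcal J_{\rm fi}}{1-\theta}+\frac{\mathcal L}{\theta(1-\theta)} . \tag{5.4}$$
The choice $\theta=\frac12$ yields $\mathcal J_{\rm ts}\le4\mathcal J_{\rm sr}$.

Next, let $t=\mathcal N+\max(\mathcal E,\mathcal J_{\rm fi}+\mathcal L)$. We insert $\mathcal E\le t-\mathcal N$ and $\mathcal L\le t-\mathcal J_{\rm fi}-\mathcal N$ into (5.4). The resulting coefficient of $\mathcal N$ is negative, so that
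$$\mathcal C_\theta\le\Big(\theta+\frac1{1-\theta}\Big)t+\frac{t-\mathcal J_{\rm fi}}\theta .$$
Letting $t\to\mathcal J_{\rm lb}$ and minimizing over $\theta$ gives $\mathcal J_{\rm ts}\le\rho(\varepsilon)\mathcal J_{\rm lb}$.

If $C$ is linear, Remark 4.2 shows that $(\bar x,\bar u,U/\theta,M/\theta)$ is a design, too. By Lemma 2.1, its value (5.1) is at most
$$\mathcal N+\operatorname{Tr}(RU)+\frac{\mathcal J_{\rm fi}+\mathcal L}{1-\theta},$$
where $\mathcal N$ and $\mathcal L$ refer to the original design. Since $\operatorname{Tr}(RU)\le\mathcal N+\mathcal E$, the limit for $\theta\to0$ is at most $2t$. ⋄

**Remark 5.3.** For an affine sensor, one can alternate the $2n_u$ inputs from Remark 4.2 with $2n_u$ feedback intervals. This explicit schedule has $\theta=\frac12$, and its cost for $\delta\to0$ is at most $4.5\,t$. ⋄

## 6. Self-Reflective Model Predictive Control

A fixed schedule ignores the current estimate and discards part of the measurements. This section develops a receding horizon controller that uses the full filter (2.2) and revises the schedule online.

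Fix $\delta>0$. We write $x_k$, $y_k$, $\hat\Sigma_k$, and $\mathcal F_k$ for the state, its estimate, the filter variance, and the available information at time $k\delta$. The sampled plant is
$$x_{k+1}=A_\delta x_k+B_\delta u_k+w_k .$$
The expected cost of one interval, given $(x_k,u_k)$, is denoted by $l(x_k,u_k)$. It is a positive definite quadratic form plus a non-negative constant.

Let $F(M,\Sigma)$ be the solution at time $\delta$ of the Riccati equation in (2.2), with constant rate $M$ and initial value $\Sigma$. Thus, $\hat\Sigma_{k+1}=F(M(u_k),\hat\Sigma_k)$. By the comparison theorem for Riccati equations, $F$ is increasing in $\Sigma$ and decreasing in $M$.

A *mode* is a pair $\sigma=(\mathcal U,M)$, where $\mathcal U\subseteq\mathbb R^{n_u}$ is a nonempty affine subspace and
$$0\preceq M\preceq M(u)\qquad\text{for all }u\in\mathcal U .$$
A mode only counts on information that is obtained no matter how the feedback moves the input within $\mathcal U$. Examples are the probing modes $(\{p\},M(p))$ and the feedback mode $(\mathbb R^{n_u},0)$.

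A sequence of modes $\sigma_j=(\mathcal U_j,M_j)$ defines the forward and backward recursions
$$\Sigma_{j+1}=F(M_j,\Sigma_j),\qquad J_j(x)=\min_{u\in\mathcal U_j}G_j(x,u), \tag{6.1}$$
where
$$G_j(x,u)=l(x,u)+\mathbb E_{w_j}J_{j+1}(A_\delta x+B_\delta u+w_j).$$
If $J_{j+1}$ is a convex quadratic function, then so is $J_j$, and the minimizer $\mu_j$ is affine in $x$. Let $2P_j$ be the Hessian of $J_j$, let $2H_j$ be the Hessian of $G_j$ with respect to $u$, and let $K_j$ be the Jacobian of $-\mu_j$. Then
$$G_j(x,u)=J_j(x)+|u-\mu_j(x)|_{H_j}^2\qquad\text{for all }u\in\mathcal U_j . \tag{6.2}$$
Consequently, applying $\mu_j$ to an estimate $y$ causes the loss $|x-y|_{\Phi_j}^2$ with $\Phi_j=K_j^\top H_jK_j$. These are the weights of [9], except that the feedback is restricted to $\mathcal U_j$.

The terminal cost is derived from a *base schedule*. This is an $L$-periodic sequence of modes $\sigma_k^{\rm b}$ with two properties. First, the sampled plant is stabilizable by periodic feedback with values parallel to $\mathcal U_k^{\rm b}$. Second, the pair formed by $A$ and the piecewise constant rate $M_k^{\rm b}$ is detectable.

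Since the cost and $W$ are positive definite, both periodic Riccati equations then have positive definite periodic solutions whose closed loops are exponentially stable [4]. Denote these solutions by $P_k^{\rm b}$ and $\Sigma^{\rm b}(t)$, and set $\Sigma_k^{\rm b}=\Sigma^{\rm b}(k\delta)$. The linear terms in (6.1) obey a stable periodic recursion, which has a periodic solution as well. By adjusting the constant terms, we find periodic quadratic functions $J_k^{\rm b}$ and a number $\lambda$ such that
$$\min_{u\in\mathcal U_k^{\rm b}}G_k^{\rm b}(x,u)=J_k^{\rm b}(x)+\lambda-\operatorname{Tr}(\Phi_k^{\rm b}\Sigma_k^{\rm b}). \tag{6.3}$$

Let $\Psi_k$ be the transition matrix of $A-\Sigma^{\rm b}(t)M_k^{\rm b}$ over the $k$-th interval. Let $\Gamma_k\succeq0$ be the periodic solution of $\Gamma_k=\Phi_k^{\rm b}+\Psi_k^\top\Gamma_{k+1}\Psi_k$, and set
$$m_k(\Sigma)=\operatorname{Tr}\big(\Gamma_k(\Sigma-\Sigma_k^{\rm b})\big).$$
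For any solution $\Sigma(t)$ of the Riccati equation with rate $M_k^{\rm b}$, the difference $D=\Sigma-\Sigma^{\rm b}$ satisfies
$$\dot D=(A-\Sigma^{\rm b}M_k^{\rm b})D+D(A-\Sigma^{\rm b}M_k^{\rm b})^\top-DM_k^{\rm b}D .$$
Hence, $F(M_k^{\rm b},\Sigma)-\Sigma_{k+1}^{\rm b}\preceq\Psi_k(\Sigma-\Sigma_k^{\rm b})\Psi_k^\top$, and therefore
$$\operatorname{Tr}(\Phi_k^{\rm b}\Sigma)+m_{k+1}\big(F(M_k^{\rm b},\Sigma)\big)\le m_k(\Sigma)+\operatorname{Tr}(\Phi_k^{\rm b}\Sigma_k^{\rm b}). \tag{6.4}$$

A *plan* at time $k$ is a sequence $\pi=(\sigma_k,\dots,\sigma_{k+N-1})$ with $N\ge1$. Its self-reflective objective is
$$V_k(\pi)=J_k(y_k)+\operatorname{Tr}(P_k\hat\Sigma_k)+\sum_{j=k}^{k+N-1}\operatorname{Tr}(\Phi_j\Sigma_j)+m_{k+N}(\Sigma_{k+N}), \tag{6.5}$$
where (6.1) is solved with $\Sigma_k=\hat\Sigma_k$ and $J_{k+N}=J_{k+N}^{\rm b}$. The control loop is as follows.

1. Obtain $y_k$ and $\hat\Sigma_k$ from the filter (2.2).
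2. Evaluate (6.5) for the base plan $(\sigma_k^{\rm b},\dots,\sigma_{k+N-1}^{\rm b})$. If $k\ge1$, evaluate it also for the previous plan, shifted by one step and completed by $\sigma_{k+N-1}^{\rm b}$.
3. Select, by any measurable rule, a plan $\pi_k$ that is at least as good as these candidates.
4. Apply $u_k=\mu_k(y_k)$ for one interval and return to Step 1.

Step 3 does not require a global minimizer, as in suboptimal MPC [17]. Choosing the better candidate suffices, and this takes $O(N)$ Riccati steps. The proof below adapts the shifting argument of economic MPC [1].

**Theorem 6.1.** *Let Assumption 1 be satisfied, and fix $\delta>0$, a base schedule, and $N\ge1$. Then the closed loop satisfies*
$$\mathbb E\big\{l(x_k,u_k)+V_{k+1}(\pi_{k+1})\,\big|\,\mathcal F_k\big\}\le V_k(\pi_k)+\lambda . \tag{6.6}$$
*Its cost is at most $\lambda/\delta$. Moreover, there is a constant $c>0$, independent of the initial distribution, such that*
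$$\mathbb E\big\{|x_k|^2+|u_k|^2\big\}\le c\,\big(1+e^{-k/c}\,\mathbb E|x_0|^2\big)\qquad\text{for all }k\ge0 .$$

*Proof.* Let $J_j$, $\Phi_j$, and $\Sigma_j$ belong to $\pi_k$. These quantities are $\mathcal F_k$-measurable. We abbreviate
$$Y=\sum_{j=k+1}^{k+N-1}\operatorname{Tr}(\Phi_j\Sigma_j)+m_{k+N}(\Sigma_{k+N}).$$
Since $\mathbb E\{J_k(x_k)\mid\mathcal F_k\}=J_k(y_k)+\operatorname{Tr}(P_k\hat\Sigma_k)$, equation (6.2) gives
$$V_k(\pi_k)=\mathbb E\big\{l(x_k,u_k)+J_{k+1}(x_{k+1})\,\big|\,\mathcal F_k\big\}+Y . \tag{6.7}$$

Consider the shifted plan $\pi^+$ at time $k+1$. By (6.3), its functions $J_j$ with $k+1\le j\le k+N$ equal those of $\pi_k$ plus the constant $\lambda-\operatorname{Tr}(\Phi_{k+N}^{\rm b}\Sigma_{k+N}^{\rm b})$. Its weights are $\Phi_{k+1},\dots,\Phi_{k+N-1},\Phi_{k+N}^{\rm b}$.

Since $u_k\in\mathcal U_k$, we have $M(u_k)\succeq M_k$ and thus $\hat\Sigma_{k+1}\preceq\Sigma_{k+1}$. By monotonicity, the variances predicted by $\pi^+$ up to time $k+N$ are bounded by those of $\pi_k$. All weights are positive semidefinite, so (6.4) yields
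$$V_{k+1}(\pi_{k+1})\le V_{k+1}(\pi^+)\le\mathbb E\{J_{k+1}(x_{k+1})\mid\mathcal F_{k+1}\}+Y+\lambda .$$
Taking conditional expectations and using (6.7) proves (6.6).

The functions $J_k^{\rm b}$ and $m_k$ are bounded below, and $l\ge0$. By (6.7), there are constants $c_0,c_1>0$ such that $\tilde V_k=V_k(\pi_k)+c_0$ satisfies
$$\tilde V_k\ge\mathbb E\{l(x_k,u_k)\mid\mathcal F_k\}\ge c_1\,\mathbb E\{|x_k|^2+|u_k|^2\mid\mathcal F_k\}.$$
There are only $L$ different base plans, and their predicted variances grow at most affinely with $\hat\Sigma_k$. Thus, Step 3 ensures that
$$\tilde V_k\le c_2\big(1+|y_k|^2+\operatorname{Tr}\hat\Sigma_k\big)=c_2\big(1+\mathbb E\{|x_k|^2\mid\mathcal F_k\}\big)$$
for some $c_2>c_1$. Inserting both bounds into (6.6) gives
$$\mathbb E\tilde V_{k+1}\le(1-c_1/c_2)\,\mathbb E\tilde V_k+c_1+\lambda ,$$
which implies the stability estimate. Finally, summing (6.6) over $k$ and using $\tilde V_k\ge0$ shows that the average cost per interval is at most $\lambda$. ⋄

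**Lemma 6.2.** *For $\delta\le\delta_0$, the schedule from Lemma 5.1, written in terms of probing and feedback modes, is a base schedule with $\lambda/\delta\le\mathcal C_\theta+\kappa$.*

*Proof.* The closed loop in the proof of Lemma 5.1 is block triangular in the variables $x-\bar x$ and $x-\hat y$. The stability of its two diagonal blocks gives the required stabilizability and detectability.

The average cost of that controller does not depend on the initial distribution, so we may start it with the variance $\Sigma_0^{\rm b}$. Its inputs lie in $\mathcal U_k^{\rm b}$ and depend only on the measurements from the probing intervals. Given these measurements, $x_k$ has the variance $\Sigma_k^{\rm b}$. Hence,
$$\mathbb E|u_k-\mu_k^{\rm b}(x_k)|_{H_k^{\rm b}}^2\ge\operatorname{Tr}(\Phi_k^{\rm b}\Sigma_k^{\rm b}).$$
Completing the square as in (6.2) and using (6.3) yields
$$\mathbb E\,l(x_k,u_k)+\mathbb EJ_{k+1}^{\rm b}(x_{k+1})-\mathbb EJ_k^{\rm b}(x_k)\ge\lambda .$$
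The second moments of $x_k$ are bounded. Averaging over $k$ therefore shows that $\lambda/\delta$ is at most the cost of this controller. ⋄

The following theorem is the main result of this paper.

**Theorem 6.3.** *Let Assumption 1 be satisfied, suppose that some controller has finite cost, and let $\kappa>0$. There are a time-sharing schedule and $\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and every horizon $N\ge1$, the self-reflective MPC with this base schedule is mean-square stable in the sense of Theorem 6.1, and its cost satisfies*
$$\mathcal J\le\rho(\varepsilon)\,\mathcal J_{\rm lb}+\kappa\le\rho(\varepsilon)\,\mathcal J^*+\kappa .$$
*In particular, $\mathcal J\le4.485\,\mathcal J^*$ for sufficiently small $\kappa$. If $C$ is linear in $u$, then $\rho(\varepsilon)$ can be replaced by $\min(\rho(\varepsilon),2)$.*

*Proof.* Choose a design and a rational $\theta$ with $\mathcal C_\theta\le\mathcal J_{\rm ts}+\kappa/2$. Apply Lemmas 5.1 and 6.2 with $\kappa/2$ in place of $\kappa$. The claim follows from Theorems 6.1 and 5.2. ⋄

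**Remark 6.4.** Any base schedule with a smaller $\lambda$ improves the guarantee of Theorem 6.1. For example, if the sensor is constant, the single mode $(\mathbb R^{n_u},M)$ gives the sampled LQG cost, and no time is spent on probing. Time sharing ensures that a good schedule always exists. ⋄

## 7. Case Study: Worst-Case Plants

This section shows that the constants $\rho(\varepsilon)$, $4$, and $\frac12$ in Theorem 5.2 cannot be improved. The difficulty is that an optimal controller may decide adaptively when to measure. The following lemma bounds the control effort regardless of such decisions.

**Lemma 7.1.** *Let $b\ge3$ and $c>0$, and let $\zeta$ be a square-integrable process in $\mathbb R^b$ with*
$$d\zeta=\big(\tfrac12a\zeta+g\big)\,dt+dY .$$
*Here, $a\ge0$ and $g$ are adapted, $a$ is bounded on finite intervals, and $g$ is integrable. The process $Y$ is a continuous square-integrable martingale whose variance rate is at least $c^2aI$. Then*
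$$\langle|g|\rangle_T\ge c\sqrt{b-2}\,\langle a\rangle_T-\frac{\mathbb E|\zeta(T)|+c}{T}.$$

*Proof.* The function $\varphi=(|\zeta|^2+c^2)^{1/2}$ is smooth and convex. Its gradient $\zeta/\varphi$ has norm at most $1$, and its Laplacian is at least $(b-1)/\varphi$. By Itô's formula, the drift of $\varphi$ is at least
$$a\,\frac{|\zeta|^2+c^2(b-1)}{2\varphi}-|g|=a\,\frac{\varphi^2+c^2(b-2)}{2\varphi}-|g|\ge ac\sqrt{b-2}-|g| .$$
Integrating and taking expectations proves the claim. ⋄

**Theorem 7.2.** *Among the plants that satisfy Assumption 1 and have finite optimal cost, the following statements hold.*

1. *For every $\varepsilon_0\in(0,1)$ there is a sequence of plants with $\varepsilon\to\varepsilon_0$ and $\mathcal J^*/\mathcal J_{\rm lb}\to\rho(\varepsilon_0)$. In particular, $\sup\mathcal J^*/\mathcal J_{\rm lb}=\rho(1)$.*
2. *We have $\sup\mathcal J^*/\mathcal J_{\rm sr}=4$ and $\inf\mathcal J^*/\mathcal J_{\rm sr}=\frac12$.*

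*Proof.* **The plants.** Let $b\ge3$ be an integer, $n=b^2$, $\tau=1/b$, and $\beta\in\{0,1\}$. The state $x=(x',x'')$ and the input $u=(u',u'')$ each consist of two vectors in $\mathbb R^n$. We set
$$A=\tfrac12I,\quad B=R=I,\quad Q=\tau I,\quad\Sigma_0=\varepsilon_0I,\quad W=\operatorname{diag}\big(\tau I,\ (1-\varepsilon_0+\tau)I\big),$$
$$C(u)=\operatorname{diag}\big(s(u)\,\varepsilon_0^{-1/2}I,\ \tau^{-1}I\big).$$
Here, $s(u)=1$ if $u''=0$ and $u'=\pm\sqrt{\beta n}\,e_i$ for some $i$, and $s(u)=0$ otherwise.

The uniform distribution on the inputs with $s=1$ gives a design with $\mathcal N=0$, $\mathcal E=\beta n$, and the largest possible information rate. By Lemma 2.1, no design has a smaller $\mathcal L$. The Riccati equations decouple into scalar ones. For $b\to\infty$, the solution of $P^2=P+\tau$ tends to $1$, and the stationary filter variances of the entries of $x'$ and $x''$ tend to $\varepsilon_0$ and $0$. Thus,
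$$\mathcal J_{\rm fi}/n\to1-\varepsilon_0,\qquad\mathcal J_{\rm lb}/n\to1,\qquad\varepsilon\to\varepsilon_0 . \tag{7.1}$$
If $\beta=0$, we also have $\mathcal J_{\rm sr}/n\to1$.

**A bound for every controller.** Fix a controller with finite cost, and choose $T_j\to\infty$ such that $\mathbb E|x(T_j)|^2$ is bounded. We write $\langle\cdot\rangle$ for limits along a subsequence on which all averages below converge, and we set $\theta=\langle s\rangle$.

Enlarge $\mathcal F_t$ by $x''(0)$ and the past of $w$. Given this information, $x'$ is Gaussian with a mean $\tilde y$ and the variance $(\varepsilon_0/S)I$. The filter equations read
$$\dot S=s-S,\quad S(0)=1,\qquad d\tilde y=\big(\tfrac12\tilde y+u'\big)\,dt+dw'+\frac{\sqrt{\varepsilon_0}\,s}{S}\,d\tilde v,$$
where the innovation $\tilde v$ is a standard Wiener process independent of $w$. In particular, $e^{-t}\le S\le1$.

Averaging the derivatives of $S$ and $S^2/2$ gives $\langle S\rangle=\theta$ and $\langle sS\rangle=\langle S^2\rangle\ge\theta^2$. Hence,
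$$\langle(1-s)S\rangle\le\theta(1-\theta). \tag{7.2}$$
The process $a=s/S$ satisfies $\int_0^Ta\,dt=T+\log S(T)$. By Jensen's inequality,
$$0\le-\mathbb E\log S(T)\le\log\mathbb E\frac1{S(T)}\le\log\frac{\mathbb E|x'(T)|^2}{n\varepsilon_0},$$
so that $\langle a\rangle=1$.

The normalized estimate $\zeta=\sqrt S\,\tilde y$ satisfies
$$d\zeta=\big(\tfrac12a\zeta+\sqrt S\,u'\big)\,dt+dY,$$
where $Y$ has the variance rate $(\tau S+\varepsilon_0a)I$. Moreover, $\mathbb E|\zeta|^2\le\mathbb E|x'|^2$. We split $\zeta$ and $u'$ into $b$ blocks of size $b$ and apply Lemma 7.1 with $c^2=\varepsilon_0$ to each block.

The norms of the blocks of $u'$ sum to at most $b$ if $s=1$, and to at most $\sqrt b\,|u'|$ in any case. Summing over the blocks therefore gives
$$b\sqrt{\varepsilon_0(b-2)}\le b+\sqrt b\,\big\langle(1-s)\sqrt S\,|u'|\big\rangle .$$
We divide by $b^{3/2}$ and use the Cauchy–Schwarz inequality together with (7.2). For large $b$, this yields
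$$\Big(\sqrt{\varepsilon_0(1-2/b)}-b^{-1/2}\Big)^2\le\theta(1-\theta)\,\frac{\langle(1-s)|u'|^2\rangle}{n}. \tag{7.3}$$

The same argument applies to the blocks of $x''$, with $a=1$ and $c^2=1-\varepsilon_0$. Since $u''=0$ whenever $s=1$, it gives
$$(1-\varepsilon_0)(1-2/b)\le(1-\theta)\,\frac{\langle(1-s)|u''|^2\rangle}{n}. \tag{7.4}$$
For large $b$, inequality (7.3) forces $0<\theta<1$. We also have $\langle s|u|^2\rangle=\beta n\theta$. Adding the three contributions to the input cost shows that
$$\frac{\mathcal J}{n}\ge(1-o(1))\Big(\beta\theta+\frac{\varepsilon_0}{\theta(1-\theta)}+\frac{1-\varepsilon_0}{1-\theta}\Big)=(1-o(1))\Big(\beta\theta+\frac1{1-\theta}+\frac{\varepsilon_0}\theta\Big),$$
where the term $o(1)$ depends only on $b$ and $\varepsilon_0$.

For $\beta=1$, the last bracket is at least $\rho(\varepsilon_0)$. Together with (7.1) and Theorem 5.2, this proves the first statement. For $\beta=0$, the bracket is at least $(1+\sqrt{\varepsilon_0})^2$. Letting $\varepsilon_0\to1$ proves that $\sup\mathcal J^*/\mathcal J_{\rm sr}=4$.

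**The constant $\frac12$.** Consider a plant with $x\in\mathbb R^n$, $u=(u',u^\circ)\in\mathbb R^n\times\mathbb R$, and
$$A=\tfrac12I,\quad Bu=u',\quad R=I,\quad Q=W=\tfrac1nI,\quad\Sigma_0=I,\quad C(u)=n^{-1/2}|u|\,I .$$
Every design has $M=rI$ with $r=\operatorname{Tr}(U)/n>0$. Since $\Phi\succeq I$ and $\Sigma[rI]\succeq I/r$, we obtain $\mathcal J_{\rm sr}\ge\inf_rn(r+1/r)=2n$.

Now, consider a controller that keeps $|u|^2\ge n$. By rescaling $d\eta$ and adding independent noise from its seed, it can generate a measurement with $C=I$. Let $\hat y$ be the stationary Kalman estimate for this measurement, and apply the sampled inputs
$$u'=-P\hat y,\qquad u^\circ=\sqrt{\max(n-|u'|^2,\,0)} .$$
The pair $(x,\hat y)$ then evolves as in a sampled LQG loop. As in Lemma 5.1, its stationary distribution converges to that of the continuous-time loop for $\delta\to0$.

In this limit, the entries of $u'$ are independent centered Gaussian variables with variance $P^2\Sigma^2/(2P-1)$. Here, the scalars $P$ and $\Sigma$ tend to $1$ as $n\to\infty$. The state cost is $O(1)$, and the input cost is $\mathbb E\max(|u'|^2,n)=n(1+o(1))$. Hence, $\mathcal J^*/\mathcal J_{\rm sr}\le\frac12+o(1)$, and Theorem 5.2 gives the reverse inequality. ⋄

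**Remark 7.3.** For $\beta=0$, no controller achieves the cost predicted by the unmodified stationary objective. In contrast, the prediction (6.5) always bounds the closed-loop cost in the sense of (6.6). Theorem 7.2 concerns the quantities in (4.1). It does not exclude that another tractable method comes closer to $\mathcal J^*$ than the factor $\rho(\varepsilon)$. ⋄

## 8. Conclusions

For linear Gaussian plants with input-dependent sensors and fast sampling, dual control can be solved up to a universal constant factor. A convex problem provides both a lower bound for all controllers and a probing schedule. A self-reflective MPC built on this schedule is mean-square stable whenever finite cost is possible, and its cost is within the factor 4.485 of the optimum at every noise level. The essential change to the scheme of [9] is that the forward recursion counts only information that is compatible with the feedback assumed by the backward recursion.

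The sampling period required for this factor depends on the plant. Nonlinear dynamics, state-dependent sensors, and constraints are not covered, and the closed-loop stability of the unmodified controller of [9] is not decided here.
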